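# CHATTERING AT POINTWISE STATE CONSTRAINTS IN LINEAR-QUADRATIC BOUNDARY CONTROL OF THE HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic control of the heat equation by finitely many time dependent boundary controls is studied under a pointwise bound on the state in the whole cylinder. We show that the set of times at which the bound is active can have infinitely many components, and that this behaviour is not exceptional. In any dimension, we consider open sets of smooth bounds near one that grazes the unconstrained optimal state nondegenerately at the controlled boundary. For a residual subset of these bounds, an arc of contact on the boundary is followed by infinitely many isolated interior touch points, which accumulate more slowly than any geometric sequence. In a ball with a spatially constant control, a radial initial state and a pure control cost with analytic target, infinitely many components occur for every analytic bound in these open sets. An example with a quadratic polynomial as bound is given.

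**Key words.** Boundary control, heat equation, pointwise state constraints, chattering, touch points, Lagrange multipliers

**AMS subject classifications.** 49K20, 49N10, 49N60, 35R35

## 1. Introduction

We investigate the set on which a pointwise state constraint is active in a parabolic boundary control problem. The Lagrange multiplier is a measure carried by this set, so its shape governs both the adjoint state and the cone of critical directions.

Raymond and Tröltzsch [14] proved second order sufficient conditions for semilinear parabolic problems and traced the limits of their theory to the low regularity caused by this measure. They could not combine a bound in the whole cylinder with boundary controls, even with controls depending on time only [14, sections 7.3 and 7.5]. Later papers [4], [5], [10] improved the cones and raised the admissible dimension, still treating the multiplier as a general measure.

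For ordinary differential equations, a sharper theory is available if the constraint is active on finitely many arcs and at finitely many touch points; see Bonnans and Hermant [3]. Aronna, Bonnans and Kröner [1] use a hypothesis of this kind for parabolic problems whose constraints are integrated in space. One may hope for such a finite structure under pointwise constraints too, at least for generic or analytic data. We prove that it fails for both classes of data, in the case left aside in [14].

The occurrence of infinitely many junctions is called chattering. Robbins [15] found it for ordinary differential equations with a constraint of third order, where the touch points form a geometric sequence. Kupka [11] showed that the related Fuller phenomenon is stable under perturbations. For the heat equation, Christof [6] constructed a target for which a bang-bang control switches infinitely often; his problem has no state constraint. Betts and Campbell [2] observed that spatial discretizations of state-constrained boundary control problems have constraints of arbitrarily high order. We know of no earlier proof that chattering at a state constraint occurs robustly for a parabolic equation.

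We start from a bound that touches the unconstrained optimal state at a single point of the controlled boundary. We assume that the contact is tangential and nondegenerate, and that the point of closest approach is moving into the domain. This can be arranged in every smooth domain and for all actuators that are not identically zero. We then lower the bound slightly and perturb it in $C^2$. There are two main results.

- For a residual set of these smooth bounds, there is an arc of contact on the boundary. It is followed by an infinite sequence of isolated interior touch points, and the multiplier has infinitely many atoms. The ratio of consecutive distances to the accumulation time tends to one (Theorem 6.2).
- In a ball with a spatially constant control, a radial initial state and a pure control cost with analytic target, the contact times have infinitely many components for *every* analytic bound in the open set (Theorem 6.3).

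The mechanism is a change in the order of the constraint. On the controlled boundary, the optimality system has a logarithmic kernel, which forces the contact to spread over intervals. In the interior the kernel is smooth, which obstructs arcs. Our central estimate connects the two regimes: a gap between two contacts at distance $z$ from the boundary lasts at most $Cz^2$.

Several ideas are borrowed. The gap estimate extends the classical proof that an equilibrium measure in a convex external field has connected support [16, Chapter IV]. The bound on the multiplier is of Lewy–Stampacchia type [12]. We also use difference quotients, a category argument in the manner of Morgenstern [13], and the analyticity of the free boundary in a Stefan problem (cf. Friedman [8]). For improved regularity under distributed control, see Christof and Vexler [7].

Only linear state equations and bounds near a grazing one are treated. In the analytic case, we do not prove that the components are points.

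Section 2 contains the problem and the assumptions. The kernel of the optimality system is estimated in section 3, and a multiplier is constructed in section 4. Section 5 deals with the contact set. The two main theorems are proved in section 6, and section 7 gives examples.

## 2. The optimal control problem

Let $Q=\Omega\times(0,T)$, $\Gamma=\partial\Omega$ and $\Sigma=\Gamma\times(0,T)$. Problem **(P)** is to minimize

$$J(u)=\frac12\int_0^T|u-u_d|^2\,dt+\frac\beta2\int_Q(y-y_d)^2\,dxdt$$

over $u\in L^2(0,T;\mathbb R^m)$, subject to

$$y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_\nu y+\alpha y=u(t)\cdot\eta(x)\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0,\tag{2.1}$$

$$y\le\psi\quad\text{in }Q.\tag{2.2}$$

The solution of the problem without (2.2) is denoted by $(u^\circ,y^\circ)$. The following assumptions hold throughout.

**(A1)** The domain $\Omega\subset\mathbb R^N$, $N\ge1$, is bounded and of class $C^\infty$. Moreover, $\alpha>0$, $\beta\ge0$, $\eta\in C^\infty(\Gamma;\mathbb R^m)$, $y_0\in C(\overline\Omega)$, and $u_d,y_d$ are bounded and measurable.

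**(A2)** (Grazing) A function $\psi_0\in C^\infty(\overline Q)$ is given such that $g_0=\psi_0-y^\circ$ is positive on $\overline Q$ except at one point $P_0=(x_0,t_0)\in\Sigma$. Near $P_0$, the function $g_0$ is of class $C^3$. At $P_0$ it vanishes together with its gradient in $(x,t)$, and its Hessian in $(x,t)$ is positive definite.

**(A3)** (Transversality) We have $\eta(x_0)\ne0$, and the vector
$$\mathsf v=-(\nabla_x^2g_0)^{-1}\nabla_x\partial_tg_0(P_0)$$
satisfies $\mathsf v\cdot\nu(x_0)<0$.

The vector $\mathsf v$ is the velocity of the critical point of $g_0(\cdot,t)$. If $y_0$, $u_d$ and $y_d$ vanish, then $y^\circ=0$, and we may take
$$\psi_0=|x-x_0+(t-t_0)\nu(x_0)|^2+(t-t_0)^2$$
at any point where $\eta(x_0)\neq0$.

We study (P) for $\psi$ in the nonempty open set

$$\mathcal O_\varepsilon=\{\psi\in C^\infty(\overline Q):\ \|\psi-\psi_0+\varepsilon\|_{C^2(\overline Q)}<\varepsilon/2\}.$$

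Here $0<\varepsilon\le\varepsilon_0$, and $\varepsilon_0$ will be decreased finitely many times. We put
$$\delta=\sqrt\varepsilon,\qquad g=\psi-y^\circ .$$
Constants $c,C>0$ do not depend on $\varepsilon$ or $\psi$.

Near $x_0$ we use boundary normal coordinates $x=(x',z)$, where $z=\operatorname{dist}(x,\Gamma)$. Midpoints, convexity and the spatial gradient $\nabla$ refer to these coordinates. Let $\mathcal N$ be a small closed coordinate box around $P_0$ in $\{z\ge0\}$, independent of $\varepsilon$. By (A2), $g$ is uniformly convex on $\mathcal N$ with bounded second derivatives, and

$$g\ge-2\delta^2,\qquad g\ge c\ \text{ outside }\mathcal N,\qquad \{g\le0\}\subset\{|P-P_0|\le C\delta\}.\tag{2.3}$$

## 3. Regularity results for the kernel of the optimality system

For $y_0=0$, the solution of (2.1) with control $h$ is

$$(Sh)(x,t)=\int_0^Tk(x,t-s)\cdot h(s)\,ds,\qquad k(\cdot,t)=0\ \text{ for }t<0 .$$

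We use the following standard facts.

- The kernel $k$ is analytic in $t>0$, and $\|k(\cdot,t)\|_{L^2(\Omega)}\le Ct^{-1/4}e^{-ct}$.
- It is smooth on $\Omega\times\mathbb R$.
- The operator $S$ is compact from $L^\infty$ to $C(\overline Q)$.

For a measure $\mu$, we write $(S^*\mu)(s)=\int k(x,t-s)\,d\mu(x,t)$.

The Hessian of $J$ is $H=I+\beta S^*S$. The operator $S^*S$ has a continuous kernel, hence so has $H^{-1}-I$. Thus $H^{-1}$ is bounded on every $L^p$. For $P=(x,t)$ and $\tilde P=(\tilde x,\tilde t)$ in $\mathcal N$, define

$$K(P,\tilde P)=\big(SH^{-1}[k(\tilde x,\tilde t-\cdot)]\big)(P),\qquad \rho(P,\tilde P)=|t-\tilde t|^{1/2}+z+\tilde z .$$

As a function of $P$, the kernel $K$ solves the heat equation. The quantity $\rho$ satisfies the triangle inequality.

Let $\gamma_z(t)=z(4\pi t^3)^{-1/2}e^{-z^2/4t}$ for $t>0$. This is a probability density with Fourier transform $e^{-z\sqrt{i\xi}}$; for $z=0$ it is read as the Dirac measure. With $\check\gamma(t)=\gamma(-t)$, our model kernel is

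$$K_0(P,\tilde P)=-\frac1\pi\big(\log|\cdot|*\gamma_z*\check\gamma_{\tilde z}\big)(t-\tilde t).\tag{3.1}$$

It is defined for all real $t,\tilde t$.

**LEMMA 3.1.** *If $\mathcal N$ is small enough, then $K\ge1$ on $\mathcal N\times\mathcal N$, and*
$$K=a(x,\tilde x)K_0+K_1 .$$
*Here $a\ge c$ is smooth, and $K_1$ is bounded and continuous in $P$. For $\rho>0$, the kernels are smooth in $P$ and satisfy*

$$K_0=-\tfrac2\pi\log\rho+O(1),\tag{3.2}$$

$$\big|\partial_t^i\big(K_0+\tfrac1\pi\log|t-\tilde t|\big)\big|\le \frac{C(z+\tilde z)}{|t-\tilde t|^{i+1/2}},\qquad |\partial_t^iK_1|\le C\rho^{1-2i}\qquad(i=1,2),\tag{3.3}$$

$$|\partial_t^i\nabla^jK|\le C\rho^{-2i-j}\quad(1\le2i+j\le4),\qquad |\nabla_{x'}\nabla K|\le C\rho^{-1}.\tag{3.4}$$

*Moreover, $|k(x,t)|\le C(|t|^{1/2}+z)^{-1}$.*

*Proof.* *Step 1. The transfer function.* The Laplace transform $V(x,s)$ of $k$ solves
$$(s-\Delta)V=0,\qquad \partial_\nu V+\alpha V=\eta .$$
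For $|\arg s|\le3\pi/4$ and $\lambda=\sqrt s\to\infty$, it has the expansion

$$V\sim e^{-\lambda z}\sum_{j\ge0}\lambda^{-j-1}a_j(x).\tag{3.5}$$

To obtain it, put $a_{-1}=0$ and solve $2\partial_za_j+(\Delta z)a_j=\Delta a_{j-1}$ along the normals. The values on $\Gamma$ are $a_0=\eta$ and $a_j=-(\partial_\nu+\alpha)a_{j-1}$ for $j\ge1$. Then cut off away from $\Gamma$.

A sufficiently long partial sum solves the boundary value problem up to any prescribed power of $1/\lambda$, in any $C^n$ norm. By the resolvent estimate and elliptic regularity, the same is true of its difference from $V$. Cauchy's formula allows differentiation in $s$.

*Step 2. The kernel on the whole time axis.* Put
$$\Lambda(\xi)=\int_\Omega V(x,-i\xi)V(x,i\xi)^\top dx,\qquad M=(I+\beta\Lambda)^{-1}.$$
The matrix $M$ is smooth, Hermitian and uniformly positive definite. By (3.5), $M-I$ is a symbol of order $-3/2$. Define

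$$K_\infty(P,\tilde P)=\frac1{2\pi}\int e^{i\xi(t-\tilde t)}\,V(x,i\xi)^\top M(\xi)V(\tilde x,-i\xi)\,d\xi .$$

For $|\xi|\ge1$, and up to an error of arbitrarily negative order, the amplitude equals

$$e^{-z\sqrt{i\xi}-\tilde z\sqrt{-i\xi}}\,\big(a|\xi|^{-1}+q\big),\qquad a=a_0(x)\cdot a_0(\tilde x).$$

Here $q$ is a symbol of order $-3/2$ depending smoothly on $x,\tilde x$, and $a\ge c$ by (A3). The term with $|\xi|^{-1}$ gives $aK_0$, up to a smooth function coming from $|\xi|\le1$.

Suppose that an amplitude $p$ satisfies
$$|\partial_\xi^jp|\le C_j|\xi|^{n-j}e^{-c(z+\tilde z)|\xi|^{1/2}} .$$
By partial integration, its dyadic piece at $|\xi|\approx R$ contributes at most $C_lR^{n+1}(1+R\rho^2)^{-l}$, for every $l$. For $n>-1$, the sum is $O(\rho^{-2n-2})$. The sum over $R\ge1$ is $O(1+|\log\rho|)$ if $n=-1$, and it is bounded if $n<-1$.

A derivative in $t$ raises $n$ by $1$. A derivative in $z$ or $\tilde z$ raises it by $1/2$, and a tangential derivative leaves it unchanged. This proves (3.4) and the assertions on $K_1$, with $K_\infty$ in place of $K$. It also proves the bound for $k$.

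The same argument gives $|\partial_t^i\nabla_{z,\tilde z}K_0|\le C\rho^{-2i-1}$, and the first part of (3.3) follows. Finally, $K_0+\frac2\pi\log\rho$ is continuous for $\rho>0$ and invariant under parabolic scaling. This yields (3.2), for all real $t,\tilde t$.

*Step 3. The finite horizon.* Let $b=k(\tilde x,\tilde t-\cdot)$ on $\mathbb R$. Let $h=H^{-1}b$ on $(0,T)$, extended by zero. Then
$$e=h+\beta\Lambda(D)h-b$$
is bounded in $L^1(\mathbb R)$, uniformly in $\tilde P$. For $0<t<T$,

$$e(t)=\beta\int_T^\infty\!\!\int_\Omega k(x,s-t)\,(k*h)(x,s)\,dxds .$$

Hence all derivatives of $e$ are uniformly bounded on compact subsets of $(0,T)$.

The difference $K-K_\infty$ is obtained from $e$ by the Fourier multiplier $V(x,i\xi)^\top M(\xi)$. This multiplier and its $x$-derivatives are symbols of finite order, uniformly in $x$. They therefore preserve local smoothness, and

$$\text{all derivatives of }K-K_\infty\text{ in }P\text{ are bounded on }\mathcal N\times\mathcal N.\tag{3.6}$$

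The estimates thus carry over to $K$. By (3.2), $K\ge1$ if $\mathcal N$ is small. □

On time scales large compared with $(z+\tilde z)^2$, the kernel inherits the monotonicity and convexity of the logarithm.

**LEMMA 3.2.** *There is $\kappa>0$ with the following property. Let $t_1<t_2$ and $\tilde t\notin(t_1,t_2)$. Put*
$$\ell=t_2-t_1,\qquad \tau=\operatorname{dist}(\tilde t,[t_1,t_2]),\qquad \phi(t)=K((x,t),\tilde P).$$
*If $\ell+\tau\le\kappa$ and $z+\tilde z\le\kappa\sqrt{\ell+\tau}$, then*

$$\phi(t_1)+\phi(t_2)-2\phi\Big(\frac{t_1+t_2}2\Big)\ge\frac{c\,\ell^2}{(\ell+\tau)^2}.$$

*Moreover, the value of $\phi$ at the endpoint nearer to $\tilde t$ exceeds its value at the other endpoint by at least $c\,\ell/(\ell+\tau)$.*

*Proof.* If $\tau\ge\kappa\ell$, then $(z+\tilde z)^2\le2\kappa|t-\tilde t|$ on $[t_1,t_2]$. By (3.3), $\phi'$ and $\phi''$ equal the corresponding derivatives of $-\frac a\pi\log|t-\tilde t|$, up to factors $1+O(\sqrt\kappa)$. Both assertions follow.

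If $\tau<\kappa\ell$, then $\rho\le3\sqrt{\kappa\ell}$ at the nearer endpoint. At the midpoint and at the other endpoint, $\rho$ is comparable to $\sqrt\ell$. By (3.2), both differences are at least $c\log(1/\kappa)-C$, which exceeds $1$ for small $\kappa$. □

## 4. First order optimality conditions

The operator $S$ does not map $L^2$ into $C(\overline Q)$, so we construct the multiplier by approximation. The construction also gives the regularity needed later.

**THEOREM 4.1.** *For $\psi\in\mathcal O_\varepsilon$, problem (P) has a unique solution $(\bar u,\bar y)$. The function $w=\psi-\bar y$ is continuous on $\overline Q$, and its zeros lie within distance $C\delta$ of $P_0$. There is a measure $\mu\ge0$, supported in $\{w=0\}$, such that*

$$\bar u=u^\circ-H^{-1}S^*\mu,\qquad w=g+U\ \text{ on }\mathcal N,\qquad U=\int K(\cdot,\tilde P)\,d\mu(\tilde P).\tag{4.1}$$

*The gradient $\nabla U$ is continuous on $\mathcal N$. For $P\in\mathcal N$ and $r>0$,*

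$$\|\mu\|\le2\delta^2,\qquad \mu\{\rho(P,\cdot)<r\}\le C\delta r^2,\tag{4.2}$$

$$\|\bar u-u^\circ\|_{L^\infty}+|\nabla U(P)|\le C\delta^{3/2}.\tag{4.3}$$

*Finally, on $\mathcal N$ we have*

$$|\nabla U(x,t+\ell)-\nabla U(x,t)|\le\omega(\ell),\tag{4.4}$$

*where $\omega(\ell)\le C\delta\sqrt\ell$ and $\omega(\ell)=o(\sqrt\ell)$ as $\ell\downarrow0$.*

*Proof.* *Step 1. Approximation.* Impose (2.2) only on $\mathcal N_\sigma=\mathcal N\cap\{z\ge\sigma\}$, where $\sigma>0$. The operator $S$ maps $L^2$ continuously into $C(\mathcal N_\sigma)$. Since $K\ge1$, the Slater condition holds: subtract from $u^\circ$ a large multiple of $H^{-1}k(\tilde x,\tilde t-\cdot)$, with $\tilde P\in\mathcal N_\sigma$.

The solution $u_\sigma$ therefore satisfies (4.1) with a multiplier $\mu=\mu_\sigma$. Complementarity and (2.3) give

$$\|\mu\|^2\le\int U\,d\mu=-\int g\,d\mu\le2\delta^2\|\mu\| .$$

Since $U\ge0$ on $\mathcal N$, the support of $\mu$ lies in $\{g\le0\}$.

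*Step 2. The density bound.* Let
$$\Theta=\sup_{P\in\mathcal N,\ r>0}r^{-2}\mu\{\rho(P,\cdot)\le r\}.$$
This number is finite, because $\rho(P,\cdot)\ge\sigma$ on the support of $\mu$.

Fix $P=(x,t)\in\operatorname{supp}\mu$. Split $U(x,t+\tau)=U_0(\tau)+U_1(\tau)$ according to $K=aK_0+K_1$. The function $U_0$ is defined for all real $\tau$. For the Poisson kernel $\Pi_s(\tau)=s/(\pi(s^2+\tau^2))$ we have

$$\Pi_s*\log|\cdot|-\log|\cdot|=\tfrac12\log(1+s^2/\tau^2)\ge0 .$$

If $z^2\le s$, then $\gamma_z$ has mass at least $c$ in $[0,s]$. Hence (3.1) yields

$$c\,\mu\{\rho(P,\cdot)^2\le s\}\le\int\Pi_s(\tau)\big(U_0(0)-U_0(\tau)\big)\,d\tau .\tag{4.5}$$

Let first $|\tau|\le\delta$. By (3.3), the second difference of $K_1$ with step $\tau$ is at most $C\min(|\tau|^{1/2},\tau^2\rho^{-3})$ in modulus. Dyadic summation bounds its $\mu$-integral by $C\Theta|\tau|^{3/2}$. Since $w(x,t\pm\tau)\ge0=w(P)$, we obtain

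$$2U_0(0)-U_0(\tau)-U_0(-\tau)\le C\tau^2+C\Theta|\tau|^{3/2}.$$

Now let $|\tau|>\delta$. From $U(P)=-g(P)\le2\delta^2$, the boundedness of $K_1$ and (3.2), we get
$$U_0(0)-U_0(\tau)\le C\delta^2\log(2+|\tau|).$$

As $\Pi_s(\tau)\le s/\tau^2$, the right side of (4.5) is at most $Cs(\delta+\Theta\sqrt\delta)$.

Any set $\{\rho(P',\cdot)\le r\}$ of positive measure contains a point $P$ of the support, and it is then contained in $\{\rho(P,\cdot)\le2r\}$. Thus $\Theta\le C\delta+C\Theta\sqrt\delta$, and so $\Theta\le C\delta$.

Dyadic summation now gives

$$\int_{\rho<r}\frac{d\mu}{\rho}\le C\delta r,\qquad \int_{\rho<r}\log\frac{er}\rho\,d\mu\le C\delta r^2,\qquad \int_{\rho\ge r}\frac{d\mu}{\rho^n}\le C\delta r^{2-n}\quad(n=3,4).\tag{4.6}$$

Taking $r=\sqrt\delta$ and using $\|\mu\|\le2\delta^2$, we find
$$\int\rho^{-1}d\mu\le C\delta^{3/2}.\tag{4.7}$$
By Lemma 3.1, this implies (4.3) for the approximate problem.

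*Step 3. Regularity in time.* Put $B(\xi)=\int e^{-i\xi\tilde t}V(\tilde x,-i\xi)\,d\mu$. Integrate the inequality
$$w(x,t+\tau)+w(x,t-\tau)-2w(x,t)\ge0$$
with respect to $\mu$. Using (3.6), we get

$$\int(1-\cos\xi\tau)\,B^*MB\,d\xi\le C\tau^2\|\mu\| .$$

Dividing by $\tau^2$ and letting $\tau\to0$ gives $\|\xi B\|_{L^2}\le C\delta$.

*Step 4. Passage to the limit.* Along a sequence $\sigma\to0$, we have $\mu_\sigma\to\mu$ and $u_\sigma\to\bar u$ weakly$^*$. The states converge uniformly.

It follows that $w\ge0$ on $\mathcal N$ and $\int w\,d\mu=0$. Outside $\mathcal N$ we have $w\ge c-C\delta^{3/2}>0$. Thus $\bar u$ is feasible. It is optimal because $J(u_\sigma)\le\inf(\mathrm P)$, and it is unique by strict convexity.

The relations (4.1) and (4.2) pass to the limit. Consequently (4.3), (4.6) and (4.7) hold for $\mu$. The first estimate in (4.6) shows that $\nabla U$ is continuous. The location of the zeros of $w$ follows from $U\ge0$ and (2.3).

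By Fatou's lemma, $\|\xi B\|_{L^2}\le C\delta$ holds in the limit. Since $\nabla V(x,i\xi)$ is bounded, (3.6) gives (4.4) with

$$\omega(\ell)=C\delta^2\ell+C\int\min(1,\ell|\xi|)\,|B(\xi)|\,d\xi .$$

By the Cauchy–Schwarz inequality, the part of the integral over $|\xi|>R$ is at most $C\sqrt\ell\,\|\xi B\|_{L^2(|\xi|>R)}$. For fixed $R$, the rest is $O(\ell)$. Taking $R=0$, and then $R$ large, gives the two properties of $\omega$. □

## 5. The contact set

A zero of $w$ is called a *contact point*. At such a point,

$$\nabla_{x'}w=0,\qquad \partial_zw\ge0,\qquad z\,\partial_zw=0.\tag{5.1}$$

The bound (4.2) alone would allow $\nabla^2U$ to grow logarithmically. At contact points, the constraint excludes this.

**LEMMA 5.1.** *If $P_1=(x_1,t_1)$ is a contact point and $|x-x_1|\le\sqrt\delta$, then*

$$|\nabla U(x,t_1)-\nabla U(P_1)|\le C\delta|x-x_1| .$$

*If $z_1>0$, then $\nabla^2w(P_1)$ is positive definite.*

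*Proof.* Let $0<r\le\sqrt\delta$. Write $U=U_n+U_f$, where the near part $U_n$ is the integral over $\{\rho(P_1,\cdot)<4r\}$. For $|x-x_1|\le r$ and $|t-t_1|\le r^2$, Lemma 3.1 and (4.6) give

$$|\nabla U_n|\le C\delta r,\qquad |U_n(x_1,t)-U_n(P_1)|\le C\delta r^2,$$
$$|\nabla^3U_f|\le C\delta r^{-1},\qquad |\partial_t^2U_f|\le C\delta r^{-2}.$$

Also $|\partial_tg(x_1,t)|\le C\delta$. Therefore

$$0\le w(x_1,t_1\pm r^2)=\pm r^2\partial_tU_f(P_1)+O(\delta r^2),$$

so that $|\partial_tU_f(P_1)|\le C\delta$.

By (3.4) and (4.7), the derivatives $\nabla U_f$ and $\nabla_{x'}\nabla U_f$ are $O(\delta^{3/2})$. The heat equation for $U_f$ then gives $|\partial_z^2U_f(P_1)|\le C\delta$. Hence $|\nabla^2U_f(x,t_1)|\le C\delta$ for $|x-x_1|\le r$.

The choice $r=|x-x_1|$ proves the first assertion. If $4r<z_1$, then $U_n=0$, and the second assertion follows from the uniform convexity of $g$. □

**LEMMA 5.2.** *Two contact points $P_1,P_2$ with $\ell=|t_2-t_1|$ satisfy*

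$$|x_2-x_1|\le C(\ell+\omega(\ell))\le C\sqrt{\delta\ell}.\tag{5.2}$$

*Proof.* Put $X=x_2-x_1$. By (5.1),
$$(\nabla w(P_2)-\nabla w(P_1))\cdot X\le0 .$$
The contribution of $g$ to the left side is at least $c|X|^2-C\ell|X|$. By Lemma 5.1 and (4.4), the contribution of $U$ is at least $-C\delta|X|^2-\omega(\ell)|X|$. This proves the first inequality. The second follows from $\ell\le C\delta$. □

The contact set is thus a continuous graph $\{(x(t),t):t\in Z\}$ over a compact set $Z$ of *contact times*. We come to the main estimate.

**LEMMA 5.3.** *Let $P_1,P_2$ be contact points with $t_1<t_2$, and suppose that $\mu$ vanishes on $\{t_1<t<t_2\}$. Then*

$$t_2-t_1\le C\min(z_1,z_2)^2 .\tag{5.3}$$

*In particular, neither point lies on $\Sigma$.*

*Proof.* Put $\ell=t_2-t_1$ and $X=x_2-x_1$, and let $(x_m,t_m)$ be the midpoint of $P_1$ and $P_2$. Suppose that $\min(z_1,z_2)\le\frac\kappa4\sqrt\ell$. For a function $f$, write
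$$\mathcal Df=f(P_1)+f(P_2)-2f(x_m,t_m).$$
Feasibility gives $\mathcal Dw\le0$. We shall show that $\mathcal Dw>0$.

*Step 1. Convexity in time.* For $\tilde P\in\operatorname{supp}\mu$, let $\tau=\operatorname{dist}(\tilde t,[t_1,t_2])$. By (5.2),

$$z_m+\tilde z\le\tfrac\kappa2\sqrt\ell+C\sqrt{\delta(\ell+\tau)}\le\kappa\sqrt{\ell+\tau}.$$

Lemma 3.2 therefore yields

$$U(x_m,t_1)+U(x_m,t_2)-2U(x_m,t_m)\ge cE,\qquad E=\int\frac{\ell^2}{(\ell+\tau)^2}\,d\mu .\tag{5.4}$$

*Step 2. The change of the gradient.* We claim that

$$|\nabla U(x_1,t_2)-\nabla U(x_1,t_1)|\le C\sqrt{\delta E}.\tag{5.5}$$

Put $\hat\rho=\sqrt\tau+z_1+\tilde z$. By (3.4), the left side is at most
$$C\int\min(\hat\rho^{-1},\ell\hat\rho^{-3})\,d\mu .$$
From (4.2) and the definition of $E$,

$$\mu\{\hat\rho<r\}\le\min\big(C\delta r^2,\ E(1+r^2/\ell)^2\big).$$

Summing over dyadic $r$, we bound the integral by a multiple of

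$$\sum_{r\le\sqrt\ell}\min\Big(\delta r,\frac Er\Big)+\sum_{r>\sqrt\ell}\min\Big(\frac{\delta\ell}r,\frac{Er}\ell\Big)\le C\sqrt{\delta E}.$$

*Step 3. Conclusion.* By Lemma 5.1, applied at both contact points,

$$U(P_1)-U(x_m,t_1)+U(P_2)-U(x_m,t_2)=\tfrac12\big(\nabla U(x_1,t_2)-\nabla U(x_1,t_1)\big)\cdot X+O(\delta|X|^2).$$

Combining this with (5.4), (5.5) and Young's inequality, we obtain

$$\mathcal DU\ge cE-C|X|\sqrt{\delta E}-C\delta|X|^2\ge-C\delta|X|^2 .$$

Uniform convexity gives $\mathcal Dg\ge c(\ell^2+|X|^2)$. Thus $\mathcal Dw>0$ for small $\delta$, a contradiction. □

It remains to show that the contact set meets both the boundary and the interior.

**THEOREM 5.4.** *Let $\psi\in\mathcal O_\varepsilon$. Then $Z$ contains an interval of positive length on which $x(t)\in\Gamma$. Put*
$$t_*=\max\{t\in Z:\ x(t)\in\Gamma\}.$$
*There are interior points of $\operatorname{supp}\mu$ whose times decrease to $t_*$.*

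*Proof.* For $|t-t_0|\le c\delta$ we have $g(x_0,t)\le-\delta^2/4$, and hence $U(x_0,t)\ge\delta^2/4$. Averaging over these $t$ and using (3.2), we find

$$\|\mu\|\ge c\,\delta^2/|\log\delta| .$$

Let $P_-$ and $P_+$ be the first and the last point of $\operatorname{supp}\mu$, and put $\ell=\delta^{3/2}$. All contact points have $z\le C\delta$. The monotonicity in Lemma 3.2 therefore applies on $[t_--\ell,t_-]$ and on $[t_+,t_++\ell]$. It gives

$$0\le w(x_\pm,t_\pm\pm\ell)\le\pm\ell\,\partial_tg(P_\pm)+C\ell^2-c\,\|\mu\|\,\ell/\delta .$$

Consequently,

$$\pm\partial_tg(P_\pm)\ge c\,\delta/|\log\delta| .\tag{5.6}$$

Let $G$ be the inverse of the Hessian of $g_0$ at $P_0$ in the variables $(x',z,t)$. Then $G_{zz}>0$. The last column of $G$ is a positive multiple of $(\mathsf v,1)$, so (A3) gives $G_{zt}>0$.

At a contact point, $P-P_0=G\nabla_{x,t}g(P)+O(\delta^2)$. Together with (5.1) and (4.3), this yields

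$$z=G_{zz}\,\partial_zw+G_{zt}\,\partial_tg+O(\delta^{3/2}).$$

By (5.6), we have $z_+>0$ and $\partial_zw(P_-)>0$. By (5.1) and continuity, all contact points with times near $t_-$ lie on $\Sigma$. In particular $t_-<t_+$.

According to Lemma 5.3, no bounded gap in the time projection of $\operatorname{supp}\mu$ can begin at such a point. This projection therefore contains an interval starting at $t_-$.

We have $t_*\ne t_+$, because $z_+>0$. The inequality $t_*>t_+$ would contradict Lemma 5.3 on $(t_+,t_*)$. Hence $t_*<t_+$. If the times of $\operatorname{supp}\mu$ greater than $t_*$ did not accumulate at $t_*$, there would be a first one. Lemma 5.3 would then be violated again. □

## 6. Chattering

By Theorem 5.4, finitely many components are possible only if an arc of contact continues from $t_*$ into the interior. For generic smooth bounds, we show that there is no such arc. In the analytic case, we show that it could not be followed by a gap.

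### 6.1. Smooth bounds

Let $y$ solve the heat equation near a point $P=(x,t)\in Q$. Suppose that $\nabla(\psi-y)(P)=0$ and that $\nabla^2(\psi-y)(P)$ is positive definite. By the implicit function theorem, the local minimum value

$$W(s)=\min_{\tilde x\text{ near }x}(\psi-y)(\tilde x,s)$$

is smooth near $s=t$. Each derivative $W^{(j)}(t)$ is a fixed rational function of finitely many derivatives of $\psi-y$ at $P$. Its denominator is a power of $\det\nabla^2(\psi-y)(P)$.

**LEMMA 6.1.** *There is a residual set $\mathcal G\subset C^\infty(\overline Q)$ such that, for $\psi\in\mathcal G$ and all $y,P$ as above, some derivative $W^{(j)}(t)$ with $j\ge1$ is nonzero.*

*Proof.* We use Cartesian coordinates. Let $\mathcal F_n$ be the set of $\psi$ for which the assertion fails with a pair $y,P$ satisfying three conditions:

- the open ball of radius $1/n$ around $P$ lies in $Q$;
- $y$ solves the heat equation on this ball, and $|y|\le n$ there;
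- $\nabla^2(\psi-y)(P)\ge I/n$.

By interior estimates, such functions $y$ form, after translation, a compact family for local $C^\infty$ convergence. Hence $\mathcal F_n$ is closed. For fixed $\psi$ and $j$, the numbers $W^{(j)}(t)$ are bounded uniformly over all pairs satisfying these conditions.

Given $\psi$ and $j$, consider $\psi+\lambda^{-j-1}\sin\lambda t$. This function tends to $\psi$ in $C^j$ as $\lambda\to\infty$. The perturbation leaves the spatial derivatives unchanged and is simply added to $W$. At every time, one of its derivatives of orders $j+2$ and $j+3$ has modulus at least $\lambda/2$.

For large $\lambda$, the perturbed function is therefore not in $\mathcal F_n$. Thus $\mathcal F_n$ is nowhere dense, and we take for $\mathcal G$ the complement of $\bigcup_n\mathcal F_n$. □

**THEOREM 6.2.** *Assume* (A1)–(A3), *and let $\varepsilon>0$ be sufficiently small. For every $\psi$ in the residual subset $\mathcal O_\varepsilon\cap\mathcal G$ of $\mathcal O_\varepsilon$, the solution of (P) has the following properties.*

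(i) *The constraint is active on $\Sigma$ during a time interval of positive length.*

(ii) *Every interior contact point is isolated. The contact times after $t_*$ form an infinite sequence $t_1>t_2>\cdots$ converging to $t_*$.*

(iii) *We have $t_n-t_{n+1}\le C\operatorname{dist}(x(t_n),\Gamma)^2$ and*
$$\lim_{n\to\infty}\frac{t_{n+1}-t_*}{t_n-t_*}=1 .$$

(iv) *The multiplier of Theorem 4.1 is the sum of infinitely many interior Dirac masses and a measure on $\Sigma$ whose time marginal has a bounded density.*

*Proof.* Assertion (i) is contained in Theorem 5.4.

At an interior contact point, Lemma 5.1 shows that $W$ is defined for $y=\bar y$. Since $x(\cdot)$ is continuous, all nearby contact times are zeros of $W$. By Lemma 6.1, the given zero has finite order, so it is isolated.

The compact set $Z\cap[t_*+r,T]$ is therefore finite for each $r>0$. By Theorem 5.4, $Z\cap(t_*,T]$ is infinite, and infinitely many of its points carry mass. This proves (ii). Together with (4.2) for $P\in\Sigma$, it also proves (iv).

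The first part of (iii) is (5.3). Since $x(t_*)\in\Gamma$, the estimates (5.2) and (4.4) give
$$\operatorname{dist}(x(t_n),\Gamma)^2=o(t_n-t_*).$$
Hence $t_n-t_{n+1}=o(t_n-t_*)$. □

### 6.2. Analytic bounds

The next theorem shows that the phenomenon does not depend on the roughness of generic smooth functions.

We use the following result from Henry [9, sections 3.3 and 3.4]. Let $A$ be sectorial in a Banach space $X$, let $\vartheta<1$, and let $F$ be real analytic from an open subset of the fractional power space $X^\vartheta$ into $X$. Then $\dot v+Av=F(v)$ has a unique local solution for each initial value in that subset. Every solution is analytic in time, with values in $X^\vartheta$, in the interior of its interval of existence.

**THEOREM 6.3.** *Assume* (A1)–(A3), *and let $\varepsilon>0$ be sufficiently small. Suppose that $\Omega$ is the unit ball of $\mathbb R^N$, $N\ge1$, that $m=1$, $\eta=1$ and $\beta=0$, that $y_0$ is radial, and that $u_d$ is analytic on $(0,T)$. Let $\psi\in\mathcal O_\varepsilon$ be analytic in $Q$, or merely near each interior contact point. Then the set $Z$ of contact times has infinitely many connected components.*

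*Proof.* Suppose that there are finitely many. By Theorem 5.4, there are $b\in(t_*,T)$ and $r_1>0$ with
$$[t_*,b]\subset Z,\qquad Z\cap(b,b+r_1)=\emptyset .$$
The contact points with times in $(t_*,b]$ are interior. The state $y=\bar y$ is radial, and we write $r=|x|$.

*Step 1. A Stefan problem.* Let $\Psi(r,t)$ be the minimum of $\psi(\cdot,t)$ over the part of the sphere $|x|=r$ near $x(b)$. Since $y$ is radial, Lemma 5.1 shows that this minimum is nondegenerate. Hence $\Psi$ is analytic near $(|x(b)|,b)$. The same lemma gives $\Psi_{rr}-y_{rr}>0$ there.

For $t\le b$ near $b$, the curve $s(t)=|x(t)|$ is smooth. On it, $y=\Psi$ and $y_r=\Psi_r$. Differentiating these relations and using the heat equation, we obtain on the curve

$$y_t=\Psi_t,\qquad q\,\dot s=y_{rt}-\Psi_{rt},\qquad q:=\Psi_{rr}+\frac{N-1}r\Psi_r-\Psi_t>0 .$$

Put $\zeta(X,t)=y_t(s(t)X,t)-\Psi_t(s(t),t)$ for $|X|\le1$. Then $\zeta=0$ on $|X|=1$, and

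$$\begin{aligned}\zeta_t&=s^{-2}\Delta\zeta+\frac{\dot s}s\,X\cdot\nabla\zeta-\Psi_{rt}\,\dot s-\Psi_{tt},\\ \dot s&=q^{-1}\big(s^{-1}\partial_r\zeta|_{|X|=1}-\Psi_{rt}\big).\end{aligned}\tag{6.1}$$

The coefficients are evaluated at $(s,t)$.

Introduce a new time $\theta$ by $dt/d\theta=s^2$. Then (6.1) becomes an autonomous semilinear equation for $(\zeta,s,t)$ in $L^p_{\rm rad}(\Omega)\times\mathbb R^2$, whose linear part is the Dirichlet Laplacian. For $p>N$ and $\vartheta$ near $1$, the fractional power space embeds into $C^1(\overline\Omega)\times\mathbb R^2$. The nonlinearity is therefore analytic.

By the result quoted above, the solution of (6.1) continues beyond $t=b$ and is analytic there. In particular, the function $y(0,t)$, $t\le b$, has an analytic extension $\varphi$ to a neighbourhood of $b$.

*Step 2. The control before $b$.* The series

$$\tilde y(x,t)=\sum_{j\ge0}\varphi^{(j)}(t)\,\frac{(|x|^2/4)^j}{j!\,\frac N2(\frac N2+1)\cdots(\frac N2+j-1)}$$

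defines an analytic solution of the heat equation for all $x$ and for $t$ near $b$.

For $t\le b$, the function $y(\cdot,t)$ is radial and analytic in $\Omega$, and $\Delta^jy(0,t)=\varphi^{(j)}(t)$. Hence $y=\tilde y$ for $t\le b$ near $b$. On this side of $b$, the control $\bar u$ thus agrees with the analytic function
$$\tilde u=(\partial_r+\alpha)\tilde y|_{r=1}.$$

*Step 3. The control after $b$.* By (4.1),

$$\bar u(t)=u_d(t)-\int k(\tilde x,\tilde t-t)\,d\mu(\tilde x,\tilde t).$$

Near the time $b$, the measure $\mu$ is supported away from $\Gamma$. Hence $\bar u$ is $C^\infty$ near $b$.

For $t\ge b$, only points with $\tilde t\ge b+r_1$ contribute to the integral. Their contribution is analytic near $b$. On each side of $b$, therefore, $\bar u$ coincides with a function analytic at $b$. These two functions have the same Taylor series, so $\bar u=\tilde u$ near $b$.

Uniqueness for (2.1) now gives $y=\tilde y$ on both sides of $b$. The local minimum value $W$ of $\psi-y$ is thus analytic near $b$. It vanishes for $t\le b$, hence also for $t>b$ near $b$. This contradicts $Z\cap(b,b+r_1)=\emptyset$. □

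## 7. Some examples

In both examples, $\Omega$ is the unit ball of $\mathbb R^N$, $N\ge1$, and $e$ is a unit vector. We take $T=2$, $\alpha=1$ and $y_0=0$.

### 7.1. A time dependent control

Minimize $\int_0^2u(t)^2dt$ subject to

$$y_t=\Delta y,\qquad \partial_\nu y+y=u(t),\qquad y(x,t)\le|x-(2-t)e|^2+(t-1)^2-\varepsilon .$$

Assumptions (A1)–(A3) hold with $P_0=(e,1)$ and $\mathsf v=-e$. By Theorem 6.3, the contact times have infinitely many components for every sufficiently small $\varepsilon>0$. The same is true after any perturbation of the bound that is smooth on $\overline Q$, analytic in $Q$, and of $C^2$ norm less than $\varepsilon/2$.

By (4.3), the bounds $|u|\le1$ can be added without changing the solution. The problem is then of the type discussed in [14, section 7.5]. Its cost is uniformly convex, and the constant control $u=-1/2$ is a Slater point for small $\varepsilon$. Thus global coercivity, a constraint qualification and polynomial data together do not imply a finite junction structure.

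### 7.2. Space and time dependent controls

Minimize $\int_\Sigma u^2\,dSdt$ over all $u\in L^2(\Sigma)$, subject to the same state equation and

$$y(x,t)\le\Psi(x,t):=(|x|^2+t-2)^2+(t-1)^2-\varepsilon .$$

By uniqueness, the optimal control is invariant under orthogonal transformations. It therefore depends on time only.

Let $\chi\ge0$ be a smooth function of $|x|$ that vanishes near $0$ and equals $1$ near $1$. For radial states, the constraint is equivalent to
$$y\le\psi:=\Psi+\chi(|x|)\,(|x|-x\cdot e),$$
and both constraints have the same contact times. The function $\psi_0=\psi+\varepsilon$ satisfies (A2) and (A3) at $(e,1)$, and it is analytic near this point.

By Theorem 6.3, the contact times again have infinitely many components for small $\varepsilon$. Chattering therefore also occurs for the boundary controls of [14, section 7.3].
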